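# Testing entanglement classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of $n$-partite pure quantum states is *SLOCC-closed* if it is preserved by all local linear maps. Examples include product states, tensor network states of bounded bond dimension on any graph, states of bounded tensor, slice or partition rank, and states that cannot be converted into a given target. A few of these classes were known to have testers whose copy complexity is independent of the local dimensions.

We show that, for each fixed $n$, *every* SLOCC-closed class has such a tester. In fact, the distance to the class can be estimated with a dimension-independent number of copies.

For perfect completeness we obtain a full characterization. Suppose a closed entanglement property can be tested with perfect completeness using any finite number of copies in each dimension. Then it can be tested at distance $\delta$ with $O(1/\delta^2)$ copies in all dimensions, which is optimal. This happens exactly when the property is SLOCC-closed and algebraic. These results are quantum counterparts of the Alon–Shapira theorems on hereditary graph properties.

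The proofs rest on a removal lemma for tensors: a Gaussian sketch of constant size preserves the distance to any algebraic class up to a factor $1\pm\eta$. We also show that such a sketch can be sampled from a dimension-independent number of copies.

## 1 Introduction

Our subject is the family of all entanglement classes of pure states. Fix a number $n$ of parties. Let $V=(V_1,\dots,V_n)$ range over tuples of finite-dimensional Hilbert spaces, and write $V_S=\bigotimes_{i\in S}V_i$ for $S\subseteq[n]$. A *local map* $A:V\to W$ is a tuple of linear maps $A_i:V_i\to W_i$. It acts on $V_S$ as $A_S=\bigotimes_{i\in S}A_i$.

**Definition 1** (Entanglement properties). A *property* $P$ assigns to each $V$ a nonempty set $P(V)\subseteq V_{[n]}$ closed under complex scalar multiplication. The states with the property are the unit vectors in this set. We call $P$

- an *entanglement property* if $\psi\in P(V)\iff J\psi\in P(W)$ for every local isometry $J:V\to W$;
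- *SLOCC-closed* if $A\,P(V)\subseteq P(W)$ for every local map $A:V\to W$;
- *closed* if every $P(V)$ is closed, and *algebraic* if every $P(V)$ is a common zero set of polynomials.

Local maps describe the conversions achievable by stochastic local operations and classical communication [DVC00]. So a property is SLOCC-closed when it expresses an upper bound on entanglement that local operations cannot break, even with postselection. Every such property is an entanglement property.

**Definition 2** (Distance to $P$). For $\psi\in V_{[n]}$, let $\mathrm{Dist}(\psi,P)=\inf_{\phi\in P(V)}\|\psi-\phi\|$.

For a state $\psi$, this is the infimum of the trace distance $\sqrt{1-|\langle\psi|\phi\rangle|^2}$ over states $\phi\in P(V)$, or $1$ if there are none. Taking closures does not change it.

**Definition 3** ($P$ tester). A *tester* at distance $\delta$ measures $m$ copies of a state $\psi\in V_{[n]}$. It accepts with probability at least $2/3$ if $\psi\in P(V)$, and at most $1/3$ if $\mathrm{Dist}(\psi,P)\ge\delta$. It has *perfect completeness* if it always accepts in the first case. A bound on $m$ is *dimension-free* if it does not depend on $V$.

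Earlier work found dimension-free testers one property at a time. Harrow and Montanaro [HM13] treated product states, with sharper analyses in [SW22, BJW26] and a fully tolerant tester in [BHN26]. Schmidt rank is covered by the rank tester of O'Donnell and Wright [OW15]. Being product across some cut is treated in [HLM17].

Soleimanifar and Wright [SW22] tested matrix product states of bond dimension $r$ with $O(nr^2/\delta^2)$ copies, and proposed studying other tensor networks. Lovitz and Lowe [LL24] extended this bound to trees. Nearly matching lower bounds appear in [LL24, Wan26], and questions about general graphs are raised in [LL24, CMS26]. All the properties tested in these works are described by ranks of reduced density matrices.

This leaves the general question: *which entanglement properties have dimension-free testers?* Not all do. The mixedness lower bound of [OW15] rules this out for the property of having a flat Schmidt spectrum.

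When the one-party marginals of all states in $P$ have bounded rank, one can compress each party and run tomography (see [LT26] for such compression maps). Many classes are not of this kind. Already slice rank one contains $|0\rangle$ tensored with a maximally entangled state of any dimension.

Throughout, $n$ is fixed, constants may depend on $n$ and $P$, and we count copies only. We do not improve the dependence on $n$ for matrix product states. Purity is essential: separability of mixed states is preserved by local filters but has no dimension-free tester (see [SW22]).

### 1.1 Testing with perfect completeness

**Definition 4** (The span test). The $m$-copy *span test* for $P$ accepts on the projector $\Pi_m$ onto $\mathrm{span}\{\phi^{\otimes m}:\phi\in P(V)\}$.

This is the best test with perfect completeness [LL24, Lemma 2.1]. For product states and $m=2$ it is the product test. Our first result determines when it works.

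**Theorem 5** (Zero–one law). *For a closed entanglement property $P$, the following are equivalent.*

1. *For every $V$ and $\delta>0$, some finite number of copies suffices to test $P$ with perfect completeness.*
2. *$P$ is SLOCC-closed and algebraic.*
3. *There is a constant $C_P$ such that, for every $V$ and $\delta\in(0,1]$, the span test with $\lceil C_P/\delta^2\rceil$ copies tests $P$.*

*In this case there are also constants $\Delta,c>0$ such that the $(\Delta+1)$-copy span test rejects every state $\psi$ with probability at least $c\cdot\mathrm{Dist}(\psi,P)^{2\Delta}$. If some $P(V)$ contains a state and omits a state, then every tester needs $\Omega(1/\delta^2)$ copies as $\delta\to0$.*

Thus every algebraic class has its own version of the product test, and there are no intermediate complexities. The analogous theorem for graphs, due to Alon and Shapira [AS08a], says that the hereditary properties are essentially those testable with one-sided error. There, the dependence on the distance can be arbitrarily bad [AS08b].

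The closure of a constructible set is algebraic. So Theorem 5 applies to the closure of any SLOCC-closed property defined by polynomial equations and quantifiers over $\mathbb C$. This gives the following.

**Corollary 6** (Examples). *Each of these properties has a dimension-free tester with perfect completeness using $O(1/\delta^2)$ copies:*

- *being a tensor network state of bond dimension $r$ on a given graph, with or without loops;*
- *having tensor rank, slice rank, partition rank or subrank at most $r$;*
- *not being convertible by SLOCC into a given state, such as a GHZ or W state.*

### 1.2 Testing with two-sided error

With two-sided error we can drop algebraicity. Our quantitative bound uses the following measure of complexity.

**Definition 7** (Formulas and width). A *piece* with support $S\ne\emptyset$ is a vector in $V_S$. A *shape* $\sigma=(\sigma_S)$ prescribes a number of pieces for each support. Let $\mathsf L_\sigma(V)=\bigoplus_S V_S^{\oplus\sigma_S}$ be the space of lists of this shape, and write $\mathsf L_r$ when every $\sigma_S$ equals $r$.

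A *formula* maps lists to lists. It computes each output piece with support $S$ as a linear combination of tensor products of input pieces whose supports partition $S$. The coefficients do not depend on $V$.

A property $P$ has *width at most $r$* if there is a set $\mathcal F$ of formulas $\Phi:\mathsf L_r(V)\to V_{[n]}$ such that, for every $V$, the sets $P(V)$ and $\bigcup_{\Phi\in\mathcal F}\Phi(\mathsf L_r(V))$ have the same closure.

Formulas commute with local maps and are closed under composition. As an example, a tripartite tensor has slice rank at most $r$ if it equals
$$\sum_{a\le r_1}x_{1,a}\otimes x_{23,a}+\sum_{a\le r_2}x_{2,a}\otimes x_{13,a}+\sum_{a\le r_3}x_{3,a}\otimes x_{12,a}$$
for some $r_1+r_2+r_3=r$. Likewise, tensor rank or partition rank at most $r$ has width at most $r$. Bond dimension $r$ on a graph of degree $D$ has width at most $r^D$.

**Theorem 8** (Every SLOCC-closed property is testable). *Let $P$ be SLOCC-closed and $\varepsilon\in(0,1)$. A dimension-free number $m(P,\varepsilon)$ of copies suffices to estimate $\mathrm{Dist}(\psi,P)$ within $\pm\varepsilon$ with probability $2/3$. If $P$ has width at most $r$, then $m=(r/\varepsilon)^{O_n(1)}$ suffices.*

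Estimating the distance gives tolerant testers for all thresholds, as in the graph theorem of Fischer and Newman [FN07]. Without a bound on the width, the dependence on the distance cannot be controlled.

**Proposition 9** (No uniform bound). *For every function $F:(0,1)\to\mathbb N$ there is an SLOCC-closed property of six-partite states that, for arbitrarily small $\delta$, cannot be tested in all dimensions with $F(\delta)$ copies.*

### 1.3 Sketching tensors

A graph tester samples a small induced subgraph. The corresponding object here is a sketch.

**Definition 10** (Gaussian sketch). A *sketch of size $k$* is a local map $G:V\to(\mathbb C^k,\dots,\mathbb C^k)$ whose matrix entries are independent centered complex Gaussians of variance $1/k$.

**Theorem 11** (Removal lemma for tensors). *For all $r\geq1$ and $\eta\in(0,1)$ there is $k_0=(r/\eta)^{O_n(1)}$ with the following property. Let $P$ have width at most $r$, let $\psi\in V_{[n]}$, and let $G$ be a sketch of size $k\ge k_0$. With probability at least $1-\eta$,*
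$$(1-\eta)\,\mathrm{Dist}(\psi,P)\le\mathrm{Dist}(G\psi,P)\le(1+\eta)\,\mathrm{Dist}(\psi,P).$$

The error is relative and $k_0$ does not depend on the distance. This is what gives the optimal rate in Theorem 5.

The proof solves one sketched regression for each subset of the parties. Sketched regression goes back to Sarlós [Sar06], and Song, Woodruff and Zhong [SWZ19] apply it mode by mode to tensor rank. Their unknown factors are vectors. Ours have overlapping supports, so solving for one creates new unknowns on smaller supports. Embedding the whole class, as in [ZK25], is not an option because its dimension is unbounded. The results on random restrictions in [BC24, Met26] concern exact rank rather than distance.

The removal lemma applies to all algebraic classes because they have finite width. This is a multilinear form of the unirationality theorem of Bik, Draisma, Eggermont and Snowden [BDES23, Theorem 5.4]. We include a proof, which follows the method of Draisma [Dra19].

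A tester cannot simply apply $G$ to its copies, since the success probability decays with the dimension. Nevertheless it can sample the result.

**Theorem 12** (Copies and sketches are equivalent).

1. *Using $(k/\varepsilon)^{O_n(1)}$ copies of a state $\psi$, one can output a classical description of a state $\chi\in(\mathbb C^k)^{\otimes n}$ with the following guarantee. Under some coupling with a sketch $G$ of size $k$, the state $\chi$ is within trace distance $\varepsilon$ of $G\psi/\|G\psi\|$ except with probability $\varepsilon$.*
2. *Consider any $m$-copy test that commutes with local unitaries, and let $k\ge nm^2$. There is an $m$-copy test on $(\mathbb C^k)^{\otimes n}$ whose average acceptance probability on $G\psi/\|G\psi\|$ is within $O(m\sqrt{n/k})$ of that of the original test on $\psi$.*

Any tester for an entanglement property can be averaged over local unitaries. Hence such a property has a dimension-free tester exactly when a classical algorithm can test it from a sketch of bounded size and bounded precision. This parallels the canonical graph testers of [GT03]. Local spectral filtering, as used in [BHN26, BM26], discards the part of the state with small local eigenvalues. A sketch keeps it, as our classes require.

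The exponents $O_n(1)$ that we obtain grow very quickly with $n$, and we do not know their true size.

Section 2 contains preliminaries. We prove Theorem 11 in Section 3, Theorem 5 in Section 4, Theorems 8 and 12 in Section 5, and Proposition 9 in Section 6.

## 2 Preliminaries for testing entanglement classes

### 2.1 Moments of sketches

Let $G$ be a sketch of size $k\ge n$, and let $\Gamma=G_S^\dagger G_S$ for some $S\subseteq[n]$. Wick's formula gives
$$\mathbf E\,(G_i^\dagger G_i)^{\otimes j}=\sum_{\pi\in \mathfrak S_j}k^{\mathrm{cyc}(\pi)-j}\,\pi,$$
where $\pi$ permutes the $j$ tensor factors. The identity has coefficient $1$, and the coefficients sum to $\prod_{l<j}(1+l/k)$. Hence
$$\|\mathbf E\,\Gamma^{\otimes j}-I\|\le\prod_{l<j}(1+l/k)^n-1\le e^{nj^2/2k}-1.\tag{1}$$

**Lemma 13** (Second moments). *For $y,z\in V_S$, and for a projector $\Pi$ of rank $N$ on $V_S$,*
$$\mathbf E\,|\langle y|(\Gamma-I)|z\rangle|^2\le\frac{2n}{k}\|y\|^2\|z\|^2,\qquad \mathbf E\,\|\Pi\Gamma\Pi-\Pi\|^2\le\frac{2nN^2}{k}.$$

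*Proof.* Since $\mathbf E\,\Gamma=I$, the first expectation equals $\langle y\otimes z|(\mathbf E\,\Gamma^{\otimes2}-I)|z\otimes y\rangle$. Apply (1) and $(1+1/k)^n-1\le 2n/k$. Summing over pairs of basis vectors of the range of $\Pi$ gives the second bound. ∎

### 2.2 Separating polynomials

The degree of an algebraic set is the sum of the degrees of its irreducible components. We use three standard facts [Hei83]:

- A proper irreducible subvariety of $\mathbb C^N$ of degree $\Delta$ lies in a hypersurface of degree at most $\Delta$.
- The closure of the image of a variety of degree $\Delta$ under a linear map has degree at most $\Delta$.
- Under a polynomial map of degree $q$ into $\mathbb C^N$, the closure of the image has degree at most $q^N\Delta$. This follows from Bézout's inequality applied to the graph.

The Euclidean and Zariski closures of such images agree. The next lemma uses the projection method of Ji, Kollár and Shiffman [JKS92].

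**Lemma 14** (Separating polynomial). *For all $N,\Delta$ there is $K$ with the following property. Let $Z\subseteq\mathbb C^N$ be algebraic of degree at most $\Delta$, and let $x$ be at distance at least $\delta>0$ from $Z$. Then some polynomial $f$ vanishing on $Z$ has the form*
$$f(x+w)=1+\sum_{j=1}^{\Delta}f_j(w^{\otimes j}),$$
*where the $f_j$ are linear functionals with $\|f_j\|\le K\delta^{-j}$.*

*Proof.* Translate and rescale so that $x=0$ and $\delta=1$. By equivalence of norms, it suffices to find $f$ of degree at most $\deg Z$ that vanishes on $Z$, has $f(0)=1$, and is bounded on the unit ball in terms of $N$ and $\Delta$. Multiplying over components, we may assume $Z$ is irreducible. We use induction on $N$.

If $Z$ is a hypersurface, take its defining polynomial with $f(0)=1$. On each line through the origin, all roots have modulus at least $1$. Hence $|f(w)|\le(1+\|w\|)^\Delta$. This covers $N=1$.

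Otherwise $\dim Z\le N-2$. The closure of $\{tz:t\in\mathbb C,\,z\in Z\}$ is then a proper cone of degree at most $2^N\Delta$. It lies in the zero set of a nonzero homogeneous polynomial $g$ of degree $q\le2^N\Delta$. Normalize $g$ to have maximum modulus $1$ on the unit sphere, attained at $v$.

For a unit vector $u$ and $|t|\le1/q$, we have $|g(v+tu)|\le(1+1/q)^q<3$. The Schwarz lemma gives $|g(v+tu)-g(v)|\le4q|t|$. So $v$ is at distance at least $1/(4q)$ from every line $\mathbb Cz$ with $z\in Z$.

Let $p$ be the orthogonal projection onto $v^\perp$. Then $\|pz\|\ge\|z\|/(4q)\ge1/(4q)$ for all $z\in Z$. Apply the inductive hypothesis to $\overline{pZ}\subseteq v^\perp$, with distance $1/(4q)$, and compose the resulting polynomial with $p$. ∎

### 2.3 Algebraic classes have finite width

**Theorem 15** (Finite width). *Every algebraic SLOCC-closed property has finite width.*

*Proof.* We prove a stronger claim. Let $B$ be an affine variety, and let $X(V)\subseteq B\times\mathsf L_\sigma(V)$ be algebraic sets preserved by local maps, which act trivially on $B$. Call $X$ *parametrized* if there are a shape $\sigma^*$ and a set of pairs $(b,\Phi)$, with $b\in B$ and $\Phi:\mathsf L_{\sigma^*}\to\mathsf L_\sigma$ a formula, such that
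$$X(V)=\bigcup_{(b,\Phi)}\{b\}\times\Phi(\mathsf L_{\sigma^*}(V))\quad\text{for all }V.$$
We claim that every such $X$ is parametrized. The theorem is the case where $B$ is a point and $\sigma$ has a single piece, with support $[n]$.

List the supports by nonincreasing size, and order shapes lexicographically. We use induction on $\sigma$, and then on $\dim B$. Finite unions of parametrized families are parametrized, so assume $B$ is irreducible.

If $X(V)=B\times\mathsf L_\sigma(V)$ for all $V$, use the identity formula. Otherwise there are a tuple $U$ and a nonzero polynomial function $f$ on $B\times\mathsf L_\sigma(U)$ vanishing on $X(U)$. We use a third induction on the degree of $f$ in the $\mathsf L_\sigma(U)$ coordinates. If this degree is zero, then $X$ lies over the proper closed subset $\{f=0\}$ of $B$, and induction on $\dim B$ applies.

Otherwise, choose $S$ maximal under inclusion among the supports of pieces on which $f$ depends. Fix product bases. Say $f$ depends on the coordinate of $x_{S,1}$ along the basis vector $u=\bigotimes_{i\in S}u_i$. Let $h_a$ be the partial derivative of $f$ in the $u$-coordinate of $x_{S,a}$. Then $h_1$ is nonzero and has smaller degree. By the third induction,
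$$Y(V)=\{(b,x)\in X(V):h_1(b,Ax)=0\text{ for all }A:V\to U\}$$
is parametrized.

Now take $(b,x)\in X(V)\setminus Y(V)$. Choose $A$ such that $c=(b,Ax)$ has $h_1(c)\ne0$. For functionals $\xi_i\in V_i^*$, set $A_i(t)=A_i+t_iu_i\xi_i$ for $i\in S$, and $A_i(t)=A_i$ otherwise. Then $f(b,A(t)x)=0$ identically in $t$. Writing $t^R=\prod_{i\in R}t_i$, we have
$$A(t)\,x_{T,a}=\sum_{R\subseteq T\cap S}t^R\,u_R\otimes(\xi_R\otimes A_{T\setminus R})\,x_{T,a}.$$
For $R\neq\emptyset$, each nonzero coordinate of the $R$-term has the form $t^R\xi_R(z)$. Here $z\in V_R$ is a contraction of $x_{T,a}$ with rows of $A$ on $T\setminus R$, and $z$ does not depend on $\xi$.

Expand $f$ around $c$ and take the coefficient of $t^S$. It is a sum over partitions of $S$ into such sets $R$. The one-block partition requires $T\supseteq S$, and so $T=S$ by maximality. The functionals $\xi_S$ span $V_S^*$, so we obtain
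$$\sum_a h_a(c)\,x_{S,a}+\Theta_c(\mathbf z)=0.\tag{2}$$
Here $\mathbf z$ lists the contractions $z$ supported on proper subsets of $S$. The formula $\Theta_c$ has coefficients polynomial in $c$. The shape of $\mathbf z$ depends only on $\sigma$, $S$ and $U$.

Let $\sigma'$ be obtained from $\sigma$ by deleting $x_{S,1}$ and adding the pieces $\mathbf z$. Then $\sigma'<\sigma$. Let $B'$ be the affine variety $\{c\in B\times\mathsf L_\sigma(U):h_1(c)\ne0\}$. Solving (2) for $x_{S,1}$ defines formulas $\Phi_c:\mathsf L_{\sigma'}\to\mathsf L_\sigma$ whose coefficients are regular on $B'$.

Write $b(c)$ for the $B$-component of $c$. The family
$$X'(V)=\{(c,x')\in B'\times\mathsf L_{\sigma'}(V):(b(c),\Phi_c(x'))\in X(V)\}$$
is algebraic and preserved by local maps. It is parametrized by induction on $\sigma$. Its image under $(c,x')\mapsto(b(c),\Phi_c(x'))$ lies in $X$ and, by (2), contains $X\setminus Y$. Composing formulas completes the proof. ∎

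## 3 A removal lemma for tensors

### 3.1 Skeleton approximations

We first show that a good approximation to $\psi$ can be built from a bounded number of contractions of $\psi$ itself.

**Definition 16** (Skeleton). Let $H:V\to(\mathbb C^\kappa,\dots,\mathbb C^\kappa)$ be a local map, and let $h_{i,1},\dots,h_{i,\kappa}$ be the rows of $H_i$. The *skeleton* $\mathrm{sk}_H(\psi)$ is the list of all pieces
$$\Big(I_S\otimes\bigotimes_{i\notin S}h_{i,a_i}\Big)\psi\in V_S,\qquad \emptyset\ne S\subseteq[n],\quad a\in[\kappa]^{[n]\setminus S}.$$

The skeleton includes $\psi$. For composable local maps $G$ and $H$,
$$\mathrm{sk}_H(G\psi)=G\,\mathrm{sk}_{HG}(\psi).\tag{3}$$

**Lemma 17** (Skeleton approximation). *For all $r\ge1$ and $\eta\in(0,1)$ there is $\kappa=(r/\eta)^{O_n(1)}$ with the following property. Fix $\psi\in V_{[n]}$, a formula $\Phi:\mathsf L_r(V)\to V_{[n]}$, and $x\in\mathsf L_r(V)$. With probability at least $1/2$ over a sketch $H$ of size $\kappa$, there is a formula $\Psi$ such that*
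$$\|\psi-\Phi(\Psi(\mathrm{sk}_H(\psi)))\|\le(1+\eta)\|\psi-\Phi(x)\|.$$

*Proof.* List the nonempty subsets of $[n]$ as $S_1,S_2,\dots$ by nonincreasing size, and let $\gamma=\eta/2^n$. Step $t$ processes $S_t$ and reveals $\kappa_t$ new rows of each $H_i$.

After step $t$ we will have a vector $\phi_t=\Phi(\Psi_t(y,x^{(t)}))$, for some formula $\Psi_t$, such that:

- $y$ consists of skeleton pieces that use only revealed rows;
- $x^{(t)}$ consists of at most $r_t$ other pieces, called *free*, with supports among $S_{t+1},S_{t+2},\dots$;
- $\|\psi-\phi_t\|^2\le(1+\gamma)^t\|\psi-\Phi(x)\|^2$.

Initially $x^{(0)}=x$, $r_0=2^nr$, and $\Psi_0$ is the identity.

Consider step $t$, and put $S=S_t$. Each monomial of $\Phi\circ\Psi_{t-1}$ contains at most one piece with support $S$. Therefore
$$\phi_{t-1}=\sum_a x_a\otimes Q_a+\zeta,$$
where the $x_a$ are the free pieces with support $S$. The vectors $Q_a\in V_{S^c}$ and $\zeta$ do not involve the $x_a$. We use the convention $V_\emptyset=\mathbb C$.

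*The regression.* Let $\Pi$ project onto $M=\mathrm{span}\{Q_a\}$, whose dimension is at most $r_{t-1}$. Put $v=\psi-\phi_{t-1}$ and $v^\perp=(I\otimes(I-\Pi))v$. Rescale the new rows to form a sketch of size $\kappa_t$. Let $H'$ be its action on $V_{S^c}$, and let $\Gamma=H'^\dagger H'$.

The new rows are independent of $M$ and $v$. Lemma 13 therefore gives
$$\mathbf E\|(I\otimes\Pi\Gamma)v^\perp\|^2\le\frac{2nr_{t-1}}{\kappa_t}\|v^\perp\|^2,\qquad \mathbf E\|\Pi\Gamma\Pi-\Pi\|^2\le\frac{2nr_{t-1}^2}{\kappa_t}.$$
By Markov's inequality, a suitable $\kappa_t=O_n(r_{t-1}^2/\eta)$ ensures that, except with probability $2^{-n-1}$,
$$\|\Pi\Gamma\Pi-\Pi\|\le\tfrac12,\qquad\|(I\otimes\Pi\Gamma)v^\perp\|^2\le\tfrac\gamma4\|v^\perp\|^2.$$

Define $\Lambda=(\Pi\Gamma\Pi)^{-1}\Pi H'^\dagger$, with the inverse taken on $M$. Then $\Lambda H'$ maps into $M$ and is the identity on $M$. Set
$$\phi_t=\zeta+(I\otimes\Lambda H')(\psi-\zeta)=\phi_{t-1}+(I\otimes\Lambda H')v.$$
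We have $\psi-\phi_t=v^\perp-(I\otimes\Lambda H')v^\perp$, and these two terms are orthogonal. Hence $\|\psi-\phi_t\|^2\le(1+\gamma)\|v\|^2$.

*The new formula.* Write $\Lambda=\sum_aQ_a\lambda_a$ for linear functionals $\lambda_a$. Then
$$\phi_t=\sum_ax_a'\otimes Q_a+\zeta,\qquad x_a'=(I\otimes\lambda_aH')(\psi-\zeta).$$
So $x'_a$ is a linear combination of contractions of $\psi$, and of monomials of $\zeta$, with products of new rows on $S^c$. The contractions of $\psi$ are skeleton pieces.

Contracting a monomial contracts each of its factors separately. A factor with support $T$ becomes a scalar if $T\cap S=\emptyset$. Otherwise it becomes a piece with support $T\cap S$, and there are two cases:

- If the factor was a skeleton piece, the result is again a skeleton piece.
- If it was free, then $T\ne S$ and $|T|\le|S|$. So $T\cap S$ is a proper subset of $S$ and comes later in the list. We declare the result a new free piece.

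Thus each $x_a'$ is given by a formula in skeleton pieces and new free pieces. Substituting these formulas for the $x_a$ in $\Psi_{t-1}$ gives $\Psi_t$. We may take $r_t=r_{t-1}(1+\kappa_t^n)$.

After $2^n-1$ steps no free pieces remain. The total failure probability is at most $1/2$, and $(1+\gamma)^{2^n/2}\le1+\eta$. The recursions give $\kappa=\sum_t\kappa_t=(r/\eta)^{O_n(1)}$. ∎

### 3.2 Sketches preserve distance

The difficulty is that the best approximation to $G\psi$ depends on $G$. We use a second sketch, only in the analysis, to move this approximation into a small subspace that is independent of most of $G$.

*Proof of Theorem 11.* We may assume $P(V)=\bigcup_{\Phi\in\mathcal F}\Phi(\mathsf L_r(V))$. Let $D=\mathrm{Dist}(\psi,P)$.

For the upper bound, let $\phi$ be a nearest point of $\overline{P(V)}$. Then $\mathrm{Dist}(G\psi,P)\le\|G(\psi-\phi)\|$. By Lemma 13, for $k$ as in the statement, this is at most $(1+\eta)D$ except with probability $\eta/2$.

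For the lower bound, take $\kappa$ from Lemma 17 with parameter $\eta/2$. Let $H$ be an independent sketch of size $\kappa$ on $(\mathbb C^k,\dots,\mathbb C^k)$. Let $L\subseteq V_{[n]}$ be the span of all tensor products of pieces of $\mathrm{sk}_{HG}(\psi)$ whose supports partition $[n]$. Then $\psi\in L$ and $\dim L\le N:=n^n\kappa^{n^2}$. Consider the event
$$\mathcal E:\qquad\|Gz\|\ge(1-\eta/2)\|z\|\quad\text{for all }z\in L.$$

*The event $\mathcal E$ is likely.* Condition on $H$. Choose an orthonormal basis of each $\mathbb C^k$ in which $H_i$ reads only the first $\kappa$ coordinates. Then $L$ depends only on the first $\kappa$ rows of each $G_i$.

The remaining rows, rescaled, form an independent sketch $G'$ of size $k-\kappa$. Moreover $\|Gz\|^2\ge(1-\kappa/k)^n\|G'z\|^2$ for all $z$. By Lemma 13, $\Pr[\neg\mathcal E]\le\eta/4$ once $k\ge k_0=O_n(\kappa/\eta+N^2/\eta^3)$.

*Bad sketches violate $\mathcal E$.* Call $G$ *bad* if $\mathrm{Dist}(G\psi,P)<(1-\eta)D$. Fix a bad $G$, and choose $\Phi\in\mathcal F$ and $x$ with $\|G\psi-\Phi(x)\|<(1-\eta)D$.

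Apply Lemma 17 to $G\psi$. With probability at least $1/2$ over $H$, there is a formula $\Psi$ such that
$$\|G\psi-\Phi(\Psi(\mathrm{sk}_H(G\psi)))\|<(1-\eta/2)D.$$
Put $\phi'=\Phi(\Psi(\mathrm{sk}_{HG}(\psi)))$, which lies in $P(V)\cap L$. By (3), the last inequality says
$$\|G(\psi-\phi')\|<(1-\eta/2)D\le(1-\eta/2)\|\psi-\phi'\|.$$
So $\mathcal E$ fails. Hence $\Pr[G\text{ is bad}]\le2\Pr[\neg\mathcal E]\le\eta/2$. ∎

## 4 An algorithm with perfect completeness

The sketch appears only in the analysis of the span test. It lets us apply Lemma 14 in a space of fixed dimension.

**Proposition 18** (Soundness of the span test). *Let $P$ be algebraic and SLOCC-closed. There are constants $\Delta,K$ with the following property. If $\psi$ is a state with $\mathrm{Dist}(\psi,P)\ge\delta>0$ and $m>\Delta$, then $p=\|\Pi_m\psi^{\otimes m}\|^2$ satisfies*
$$\frac p{1-p}\le K\max\{(m\delta^2)^{-1},(m\delta^2)^{-\Delta}\}.$$

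*Proof.* By Theorem 15, $P$ has finite width. Take $k\geq n$ from Theorem 11 with $\eta=1/4$. Let $Z=P(\mathbb C^k,\dots,\mathbb C^k)$ and $\Delta=\deg Z$. Below, $K_1,K_2,K_3$ depend only on $P$.

Write $\Pi_m\psi^{\otimes m}=\sum_l\mu_l\phi_l^{\otimes m}$, a finite sum with $\phi_l\in P(V)$. Decompose $\phi_l=\alpha_l\psi+z_l$ with $z_l\perp\psi$, and define
$$M_j=\sum_l\mu_l\,\alpha_l^{m-j}z_l^{\otimes j}\in(\psi^\perp)^{\otimes j}.$$
Then $M_0=\langle\psi^{\otimes m}|\Pi_m|\psi^{\otimes m}\rangle=p$. Splitting each copy into $\mathbb C\psi\oplus\psi^\perp$ gives $p=\sum_j\binom mj\|M_j\|^2$. Therefore
$$\binom mj\|M_j\|^2\le p(1-p)\qquad(j\ge1).\tag{4}$$

By (1), $\mathbf E\|G^{\otimes j}M_j\|^2\le e^{n\Delta^2}\|M_j\|^2$ for $j\le\Delta$. Markov's inequality and Theorem 11 then give a single local map $G$ such that
$$\mathrm{Dist}(G\psi,P)\ge\tfrac34\delta,\qquad\|G^{\otimes j}M_j\|\le K_1\|M_j\|\quad(1\le j\le\Delta).$$
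Let $f$ be the polynomial from Lemma 14 for $Z$ and $x=G\psi$. Its coefficients satisfy $\|f_j\|\le K_2\delta^{-j}$.

If $\alpha_l\ne0$, then $G\psi+Gz_l/\alpha_l=G\phi_l/\alpha_l$ lies in $Z$. Evaluating $f$ there and multiplying by $\alpha_l^m$ gives
$$\alpha_l^m+\sum_{j=1}^\Delta\alpha_l^{m-j}f_j\big((Gz_l)^{\otimes j}\big)=0.$$
This also holds when $\alpha_l=0$, because $m>\Delta$. Multiply by $\mu_l$ and sum over $l$. Using (4) and $\binom mj\ge(m/\Delta)^j$, we get
$$p=-\sum_{j=1}^\Delta f_j(G^{\otimes j}M_j)\le K_3\sqrt{p(1-p)}\,\sum_{j=1}^\Delta(m\delta^2)^{-j/2}.$$
Squaring and rearranging proves the claim. ∎

*Proof of Theorem 5.* Proposition 18 gives $2\Rightarrow3$. Taking $m=\Delta+1$ in it gives the rejection probability $c\cdot\mathrm{Dist}(\psi,P)^{2\Delta}$. The implication $3\Rightarrow1$ is immediate.

For $1\Rightarrow2$, take a state $\psi\notin P(V)$. Since $P$ is closed, $\delta=\mathrm{Dist}(\psi,P)$ is positive. Let $M$ be the accepting operator of a tester at this distance with perfect completeness. Then $(I-M)\phi^{\otimes m}=0$ for all $\phi\in P(V)$. So the polynomial
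$$z\mapsto\langle\psi^{\otimes m}|(I-M)|z^{\otimes m}\rangle$$
vanishes on $P(V)$ but not at $\psi$. Hence $P$ is algebraic.

The set $P(V)$ is preserved by local unitaries, which are Zariski dense in $\prod_i\mathrm{End}(V_i)$. It is therefore preserved by all local maps $V\to V$. Now let $A:V\to W$, and let $J,J'$ be the inclusions of $V,W$ into $V\oplus W$. For $\phi\in P(V)$,
$$J'A\phi=(J'AJ^\dagger)J\phi\in P(V\oplus W).$$
Thus $A\phi\in P(W)$, and $P$ is SLOCC-closed.

For the lower bound, take a state outside $P(V)$ and a nearest state $\phi\in P(V)$. Join them by a shortest Fubini–Study geodesic. By the triangle inequality, $\phi$ is a nearest state of $P(V)$ to every point of this geodesic. So for all small $\delta$, a tester must distinguish $\phi$ from a state at trace distance $\delta$. Their $m$-fold tensor powers have squared overlap $(1-\delta^2)^m$, which forces $m=\Omega(1/\delta^2)$. ∎

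## 5 An algorithm for all SLOCC-closed properties

### 5.1 Sampling a sketch from copies

Sketching a single party produces a Gaussian vector whose covariance we can prepare. So we need to turn copies of a covariance matrix into many copies of *one* Gaussian sample. The directions of such samples form, up to a weighting by the norm, the Scrooge ensemble of [JRW94]. Our method is to grow a thermal state of bosons by stimulated emission.

We use density matrix exponentiation [LMR14, KLLOY17]: $O(t^2/\gamma)$ copies of $\rho$ implement controlled-$e^{i\rho t}$, for $t\geq 1$, within diamond distance $\gamma$ in any dimension.

**Lemma 19** (Copies of a Gaussian vector). *Let $l\ge2$ and $\varepsilon\in(0,1)$. There is a channel that uses $\mathrm{poly}(l/\varepsilon)$ copies of an unknown density matrix $\rho$, on a space $\mathcal H$ of any dimension, and outputs a state within trace distance $\varepsilon$ of*
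$$\mathbf E_y\,(yy^\dagger/\|y\|^2)^{\otimes l}.$$
*Here $y$ is a centered complex Gaussian vector with covariance $\rho$.*

*Proof.* It suffices to achieve error $O(\varepsilon)$. Set $s=l/\varepsilon$ and write $\rho=\sum_a\rho_a|a\rangle\langle a|$. The space $\bigoplus_N\mathrm{Sym}^N(\mathcal H)$ has an occupation number basis $|\nu\rangle$, with $N=\sum_a\nu_a$.

*The target state.* Define
$$\omega=\mathbf E_y\bigoplus_{N\ge0}e^{-s\|y\|^2}\frac{s^N}{N!}(yy^\dagger)^{\otimes N}.$$
The coordinates of $y$ are independent and have uniform phases. So $\omega$ is diagonal, with entries
$$\langle\nu|\omega|\nu\rangle=\prod_a\mathbf E\Big[e^{-s|y_a|^2}\frac{(s|y_a|^2)^{\nu_a}}{\nu_a!}\Big]=\prod_a\frac{(s\rho_a)^{\nu_a}}{(1+s\rho_a)^{\nu_a+1}}.$$
That is, the $\nu_a$ are independent geometric variables with means $s\rho_a$. In particular $\mathbf E N=s$, and
$$\Pr[N<l]\le e\,\mathbf E(1-1/l)^N=e\prod_a(1+s\rho_a/l)^{-1}\le el/s=e\varepsilon.$$
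Given $\omega$, we measure $N$ and keep $l$ particles if $N\ge l$. This gives the desired output with error at most $e\varepsilon$. It remains to prepare $\omega$.

Consider the birth process that starts at $\nu=0$ and increases $\nu_a$ by one at rate $\beta_a(\nu_a+1)$. At time $s$, the $\nu_a$ are independent and geometric with means $e^{s\beta_a}-1$. So this process produces $\omega$ if
$$\beta_a=\rho_a\,u(\rho_a),\qquad u(x)=\frac{\log(1+sx)}{sx}=\int_0^1\frac{dt}{1+tsx}.$$
Stop the process when $N$ reaches $L=\lceil s/\varepsilon\rceil$. By Markov's inequality, this changes its law at time $s$ by at most $\varepsilon$. Let $\mathcal L$ be the generator of the stopped process. Its total jump rates are at most $L$.

*Preparing the rates.* On $[0,1]$, the function $u$ is $s$-Lipschitz and takes values in $(0,1]$. Take one copy of $\rho$ and run phase estimation of $e^{i\rho}$ on it, with precision $\gamma/s$ and failure probability $\gamma$. Clip the estimate to $[0,1]$, declare success with probability $u(\text{estimate})$, and discard the estimate.

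Up to error $O(\gamma)$, this outputs the subnormalized state $\beta=\sum_a\beta_a|a\rangle\langle a|$ on success, and a failure flag otherwise. By density matrix exponentiation it costs $\mathrm{poly}(s/\gamma)$ copies.

*Simulating the process.* Work in $\bigoplus_{N\le L}\mathrm{Sym}^N(\mathcal H)$, starting from the vacuum. Let $C$ act on $\mathrm{Sym}^N(\mathcal H)\otimes\mathcal H$ as $\sqrt{N+1}$ times the symmetric projector when $N<L$, and as zero when $N=L$. This definition does not depend on $\rho$. We have $\|C\|^2\le L$, and for $N<L$,
$$C|\nu\rangle|a\rangle=\sqrt{\nu_a+1}\,|\nu+e_a\rangle.$$

Let $J=\lceil s^2L^2/\varepsilon\rceil$ and $h=s/J$. One step attempts to prepare $\beta$, and does nothing on failure. On success it applies the Kraus operators $\sqrt h\,C$ and $\sqrt{I-hC^\dagger C}$, discarding the extra particle in the second case.

Since $\sqrt{I-hC^\dagger C}=I-\frac h2C^\dagger C+O(h^2L^2)$, an ideal step maps $|\nu\rangle\langle\nu|$ with $N<L$ to
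$$|\nu\rangle\langle\nu|+h\sum_a\beta_a(\nu_a+1)\big(|\nu+e_a\rangle\langle\nu+e_a|-|\nu\rangle\langle\nu|\big)+O(h^2L^2),$$
with the error measured in trace norm. States with $N=L$ are fixed. So on diagonal states, one step agrees with $e^{h\mathcal L}$ up to $O(h^2L^2)$.

The map $e^{h\mathcal L}$ preserves diagonal states, and channels contract the trace norm. Hence $J$ steps have total error $O(Jh^2L^2)=O(\varepsilon)$. Taking $\gamma=\varepsilon/J$ completes the proof. ∎

*Proof of Theorem 12.* For part 1, let $\rho$ be the marginal of $\psi$ on all parties but the first. The vector $(G_1\otimes I)\psi$ is a centered complex Gaussian with covariance $(I_k/k)\otimes\rho$. One copy of this density matrix can be made from one copy of $\psi$. So Lemma 19 approximately produces $l$ copies of the normalized vector $(G_1\otimes I)\psi$, all with the same random $G_1$.

Apply the same procedure to these copies at the second party, and continue through all $n$ parties. Each stage has error $\varepsilon/(2n)$ and polynomial overhead. Thus $(kl/\varepsilon)^{O_n(1)}$ copies of $\psi$ yield, within trace distance $\varepsilon/2$, a mixture over $G$ of $l$ copies of $G\psi/\|G\psi\|$. Finally, run pure state tomography with accuracy $\varepsilon$ and failure probability $\varepsilon/2$. This needs $l=\mathrm{poly}(k^n/\varepsilon)$ copies.

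For part 2, let $M$ be the accepting operator. By Schur–Weyl duality, $M$ is the image of an element of the group algebra $\mathbb C[\mathfrak S_m^{\,n}]$. Choosing this element to vanish on the irreducible representations that do not occur, we may assume it lies between $0$ and $1$. Let $M'$ be its image on $m$ copies of $(\mathbb C^k)^{\otimes n}$.

Then $M'G^{\otimes m}=G^{\otimes m}M$. With $\Gamma=G^\dagger G$, equation (1) gives
$$\mathbf E\,\langle(G\psi)^{\otimes m}|M'|(G\psi)^{\otimes m}\rangle=\langle\psi^{\otimes m}|(\mathbf E\,\Gamma^{\otimes m})M|\psi^{\otimes m}\rangle=\langle\psi^{\otimes m}|M|\psi^{\otimes m}\rangle+O(nm^2/k).$$
Normalizing $G\psi$ changes the left side by at most $\mathbf E\,\big|\|G\psi\|^{2m}-1\big|$. By Cauchy–Schwarz and (1) with $j=m$ and $j=2m$, this is $O(m\sqrt{n/k})$. ∎

### 5.2 Approximating a class by one of finite width

Let $P$ be closed and SLOCC-closed. Define $P_r$ as the union of the images of all formulas $\Phi:\mathsf L_r(V)\to V_{[n]}$ that map into $P(V)$ for every $V$. Then $P_r$ has width at most $r$, and $P_r\subseteq P_{r+1}\subseteq P$.

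**Lemma 20** (Finite-width approximation). *For every $\varepsilon>0$ there is $r$ such that $\mathrm{Dist}(\phi,P_r)\le\varepsilon$ for every $V$ and every state $\phi\in P(V)$.*

*Proof.* Suppose not. Then there are states $\phi_j\in P(V^{(j)})$ with $\mathrm{Dist}(\phi_j,P_j)>\varepsilon$ for all $j$. For each tuple $W$, let $O_j(W)\subseteq P(W)$ be the closure of $\{A\phi_j:A:V^{(j)}\to W\}$.

This is the closure of the image of a polynomial map of degree $n$. So it is algebraic of degree at most $n^{\dim W_{[n]}}$. The point is that this bound does not depend on $j$.

The functions $\mathrm{Dist}(\cdot,O_j)$ are $1$-Lipschitz and vanish at $0$. There are countably many tuples $W$ up to local unitaries. By Arzelà–Ascoli and a diagonal argument, we may pass to a subsequence along which these functions converge locally uniformly on every $W_{[n]}$.

Let $X(W)$ be the zero set of the limit. Taking limits of nearest points shows that the limit function is $\mathrm{Dist}(\cdot,X)$. Each point of $X(W)$ is a limit of points of $O_j(W)$. Also $X\subseteq P$, and $X$ is SLOCC-closed because each $O_j$ is.

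We claim that $X$ is algebraic. If $x\notin X(W)$, then $x$ is at distance at least some $\delta>0$ from $O_j(W)$ for all large $j$. Lemma 14 gives polynomials of bounded degree and bounded coefficients that vanish on $O_j(W)$ and equal $1$ at $x$. A subsequential limit of them vanishes on $X(W)$ and equals $1$ at $x$. This proves the claim.

By Theorem 15, $X$ has some finite width $r$, and so $X\subseteq P_r$. Take $k$ from Theorem 11 with $\eta=1/4$. Since $\mathbf E\|G\phi_j\|^2=1$, for each $j$ some sketch $G$ satisfies both
$$\|G\phi_j\|\le2\qquad\text{and}\qquad\mathrm{Dist}(G\phi_j,X)\ge\tfrac34\mathrm{Dist}(\phi_j,X).$$
But $G\phi_j\in O_j(\mathbb C^k,\dots,\mathbb C^k)$. Uniform convergence on the ball of radius $2$ gives $\mathrm{Dist}(G\phi_j,X)\to0$. Hence $\mathrm{Dist}(\phi_j,P_r)\to0$, a contradiction. ∎

*Proof of Theorem 8.* Suppose first that $P$ has width at most $r$. Put $\eta=\varepsilon/10$ and take $k=(r/\varepsilon)^{O_n(1)}$ large enough for Theorem 11. Sample $\chi$ by Theorem 12 with accuracy $\eta$, and output $\mathrm{Dist}(\chi,P)$.

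By Theorem 11, Lemma 13 and Theorem 12, the following all hold except with probability $3\eta<1/3$:

- $\mathrm{Dist}(G\psi,P)=(1\pm\eta)\,\mathrm{Dist}(\psi,P)$;
- $\|G\psi\|=1\pm\eta$;
- $\chi$ is within trace distance $\eta$ of $G\psi/\|G\psi\|$.

The function $\mathrm{Dist}(\cdot,P)$ is homogeneous. On states it is at most $1$ and is $1$-Lipschitz in trace distance. So the output has error at most $2\eta/(1-\eta)+\eta\le\varepsilon$.

For general $P$, pass to its closure and take $r$ from Lemma 20 with parameter $\varepsilon/2$. A nearest point of $P(V)$ to a state $\psi$ has norm at most $1$. Hence
$$\mathrm{Dist}(\psi,P)\le\mathrm{Dist}(\psi,P_r)\le\mathrm{Dist}(\psi,P)+\varepsilon/2.$$
It now suffices to estimate $\mathrm{Dist}(\psi,P_r)$ within $\varepsilon/2$. ∎

## 6 A lower bound for testing SLOCC-closed properties

We use four parties to carry a parameter that local maps cannot change. The parameter sets the Schmidt rank allowed between the other two parties.

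*Proof of Proposition 9.* For $s>0$, let $\tau_s\in(\mathbb C^2)^{\otimes4}$ be the state with amplitudes proportional to
$$[a=c][b=d]+s\,[a=b][c=d].$$
For a four-qubit vector, let $D_1$ and $D_2$ be the determinants of its flattenings $ab|cd$ and $ac|bd$. A local map $A$ multiplies both by $\prod_i\det(A_i)^2$. On $\tau_s$ we have $D_1\neq0$ and
$$D_2/D_1=g(s):=\frac{s^3(s+2)}{1+2s}.$$
The function $g$ is strictly increasing and tends to $0$ as $s\to0$.

For $l\ge1$, the set $C_l=\{g(1/l'):l'\ne l\}\cup\{0\}$ is compact and omits $g(1/l)$. So the four-qubit vectors satisfying $D_2=cD_1$ for some $c\in C_l$ form a closed cone. This cone contains every $A\tau_{1/l'}$ with $l'\ne l$, but it does not contain $\tau_{1/l}$. Choose $\delta_l\in(0,1/(2l)]$ no larger than the distance from $\tau_{1/l}$ to the cone.

Given integers $K_l$, let $P$ consist of all images under local maps of the vectors $\tau_{1/l}\otimes\chi$, where $l\ge1$ and $\chi$ is bipartite of Schmidt rank at most $K_l$. This property is SLOCC-closed.

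Give the first four parties dimension $2$ and the last two dimension $2K_l$. If $\chi$ is maximally entangled of rank $K_l$, then $\tau_{1/l}\otimes\chi\in P$. If $\chi$ is maximally entangled of rank $2K_l$, then the squared overlap of $\tau_{1/l}\otimes\chi$ with any state in $P$ is at most $\max\{1-\delta_l^2,1/2\}$. So it is $\delta_l$-far from $P$.

A tester at distance $\delta_l$ therefore distinguishes randomly rotated maximally entangled states of ranks $K_l$ and $2K_l$. For such ensembles it suffices to measure one party [SW22, Theorem 35]. The task is then to distinguish the maximally mixed state on $\mathbb C^{2K_l}$ from the maximally mixed state on a random subspace of half the dimension. This requires $\Omega(K_l)$ copies [CHW07].

The numbers $\delta_l$ do not depend on the $K_l$. So we may choose each $K_l$ large enough that this bound exceeds $F(\delta_l)$. ∎

## References

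[AS08a] N. Alon and A. Shapira. A characterization of the (natural) graph properties testable with one-sided error. *SIAM J. Comput.* 37, 2008.

[AS08b] N. Alon and A. Shapira. Every monotone graph property is testable. *SIAM J. Comput.* 38, 2008.

[BC24] J. Briët and D. Castro-Silva. Random restrictions of high-rank tensors and polynomial maps. *Discrete Analysis*, 2024.

[BDES23] A. Bik, J. Draisma, R. Eggermont and A. Snowden. The geometry of polynomial representations. arXiv:2105.12621.

[BHN26] Z. Bao, J. Helsen and T. Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979.

[BJW26] J. Beckey, F. G. Jeronimo and P. Wu. An optimal analysis of the product test. arXiv:2607.21477.

[BM26] M. Bernasconi and G. Malavolta. Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637.

[CHW07] A. Childs, A. Harrow and P. Wocjan. Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem. *STACS*, 2007.

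[CMS26] M. Caro, N. McHugh and S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.

[Dra19] J. Draisma. Topological Noetherianity of polynomial functors. *J. Amer. Math. Soc.* 32, 2019.

[DVC00] W. Dür, G. Vidal and J. I. Cirac. Three qubits can be entangled in two inequivalent ways. *Phys. Rev. A* 62, 2000.

[FN07] E. Fischer and I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.* 37, 2007.

[GT03] O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. *Random Structures & Algorithms* 23, 2003.

[Hei83] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

[HLM17] A. Harrow, C. Lin and A. Montanaro. Sequential measurements, disturbance and property testing. *SODA*, 2017.

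[HM13] A. Harrow and A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* 60, 2013.

[JKS92] S. Ji, J. Kollár and B. Shiffman. A global Łojasiewicz inequality for algebraic varieties. *Trans. Amer. Math. Soc.* 329, 1992.

[JRW94] R. Jozsa, D. Robb and W. Wootters. Lower bound for accessible information in quantum mechanics. *Phys. Rev. A* 49, 1994.

[KLLOY17] S. Kimmel, C. Lin, G. H. Low, M. Ozols and T. Yoder. Hamiltonian simulation with optimal sample complexity. *npj Quantum Information* 3, 2017.

[LL24] B. Lovitz and A. Lowe. Nearly tight bounds for testing tree tensor network states. arXiv:2410.21417.

[LMR14] S. Lloyd, M. Mohseni and P. Rebentrost. Quantum principal component analysis. *Nature Physics* 10, 2014.

[LT26] A. Lowe and X. Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592.

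[Met26] P. Methawisal. Linear-size coordinate subtensors for slice rank and partition rank. arXiv:2612.35562.

[OW15] R. O'Donnell and J. Wright. Quantum spectrum testing. *STOC*, 2015.

[Sar06] T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

[SW22] M. Soleimanifar and J. Wright. Testing matrix product states. *SODA*, 2022. arXiv:2201.01824.

[SWZ19] Z. Song, D. Woodruff and P. Zhong. Relative error tensor low rank approximation. *SODA*, 2019.

[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.

[ZK25] Y. Zhang and J. Kileel. Norming sets for tensor and polynomial sketching. arXiv:2506.05174.
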